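# Lock-in probability of stochastic approximation with arbitrary iterate-dependent Markov noise: a necessary and sufficient condition for robust lock-in, and the exact exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a stochastic approximation recursion with iterate-dependent Markov noise, found in a given set at a late time $n_0$, stays bounded and converges to a prescribed set. Karmakar and Bhatnagar bounded the failure probability by $O(\exp(-c/\sum_{n\ge n_0}a(n)^2))$. They assumed a bounded state space, unique invariant laws, a Lipschitz mean field and a Lipschitz solution of the Poisson equation. We remove these four assumptions, as well as square summability of the step sizes $a(n)$, and prove a dichotomy. If a deterministic condition holds, the failure probability is at most $\exp(-c/a(n_0))$, even under small vanishing perturbations of the algorithm. Otherwise, arbitrarily small vanishing perturbations drive it to one. For regular step sizes we find the best constant $c$, and we exhibit a class of unperturbed algorithms that attain it.

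## I. Introduction

Consider the recursion in $\mathbb R^d$

$$\theta_{n+1}=\theta_n+a(n)\,[f(\theta_n,Y_n)+M_{n+1}],\qquad P(Y_{n+1}\in\cdot\mid\mathcal F_n)=\Pi_{\theta_n}(Y_n,\cdot),\tag{1}$$

where $\{M_n\}$ is a martingale difference sequence. When each $\Pi_\theta$ has a unique invariant law $\Gamma_\theta$, one compares (1) with the o.d.e. $\dot\theta=h(\theta)$, where $h(\theta)=\int f(\theta,y)\Gamma_\theta(dy)$. The classical comparison requires the iterates to be bounded [3].

Borkar's lock-in probability [2] avoids this requirement. It is the probability of convergence to an attractor $H$, given that $\theta_{n_0}$ lies in a set $B$ with compact closure in the domain of attraction. For (1), Karmakar and Bhatnagar [1, Theorem III.4] proved that

$$P(\theta_n\to H\mid\theta_{n_0}\in B)\ge 1-O\big(e^{-c/s(n_0)}\big),\qquad s(n_0)=\sum_{n\ge n_0}a(n)^2.\tag{2}$$

Their proof needs a solution of the Poisson equation that is Lipschitz in $\theta$.

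In this paper the kernel may be discontinuous in $\theta$, may have many invariant laws or none, and need not mix. We replace $h$ by a set-valued mean field that is always defined. The results are as follows.

1. We give a deterministic condition (L) that is necessary and sufficient for *robust* lock-in, meaning lock-in that survives small vanishing perturbations. Under (L) the failure probability is exponentially small in $1/a(n_0)$ (Theorem III.9).
2. The hypotheses of [1] imply (L), and our bound implies (2) for every step-size sequence allowed there (Corollary III.12). The bound extends to unbounded noise under a drift condition (Proposition III.13).
3. For regular step sizes we determine the exact exponent of the robust failure probability (Theorem IV.1). For kernels with positive densities, the unperturbed algorithm attains it (Theorem IV.2).

Already under the other hypotheses of [1], the guaranteed order of $-\log P(\text{failure})$ changes as follows.

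| $a(n)$ | From (2) | This paper |
|---|---|---|
| $n^{-\kappa}$, $0<\kappa\le 1/2$ | no bound | $n_0^{\kappa}$ |
| $n^{-\kappa}$, $1/2<\kappa<1$ | $n_0^{2\kappa-1}$ | $n_0^{\kappa}$ |
| $1/n$ | $n_0$ | $n_0$, with the constant identified |
| $1/(n\log n)$ | $n_0\log^2n_0$ | $n_0^{1+\tau}$ for some $\tau>0$ |

The scale $1/a(n_0)$ itself is not new. Kushner [7] and Dupuis and Kushner [8] obtained it for escape from a stable point of a mean o.d.e., under large deviation hypotheses on the noise. What is new here is that no averaging hypothesis is imposed, and that both the condition and the constant come with converses.

We borrow several ideas. The mean field is modelled on the limit occupational measure sets of singularly perturbed control [12], [13]. The use of chain recurrence follows [10], [11]. Upper regularization of the logarithmic moment generating function appears in [14], and the exponent is a form of the Freidlin–Wentzell quasipotential [15].

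Section II gives the assumptions and definitions. Section III proves the dichotomy and shows how to verify (L). Section IV computes the exponent. Section V treats almost sure convergence and compares the results with the literature, and Section VI concludes.

## II. The Problem and Assumptions

The noise takes values in a standard Borel space $S$. We write $A^\eta$ for the closed $\eta$-neighbourhood of a set $A$, and $t(n)=\sum_{j<n}a(j)$.

We consider $\theta_{n+1}=\theta_n+a(n)Z_{n+1}$, where the conditional law of $(Z_{n+1},Y_{n+1})$ given $\mathcal F_n$ belongs to a prescribed set $\mathcal Q(\theta_n,Y_n)$ of laws on $\mathbb R^d\times S$. For a fully specified algorithm this set is a singleton. There are two standing assumptions.

**(C1)** There is a measurable kernel $q^0(\theta,y)\in\mathcal Q(\theta,y)$, called the *default* kernel. For each $R$ there is $K_R$ such that $\|z\|\le K_R$ almost surely under every law in $\mathcal Q(\theta,y)$, for all $\|\theta\|\le R$ and $y\in S$.

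**(C2)** The step sizes are positive and non-increasing, $\sum_na(n)=\infty$, and $a(n)\log n\to0$.

*Remark 1.* Assumptions (A2) and (A5) of [1] are $\|f(\theta,y)\|\le K(1+\|\theta\|)$ and $\|M_{n+1}\|\le K'(1+\|\theta_n\|)$. To cover (1), let $\mathcal Q(\theta,y)$ consist of all laws with second marginal $\Pi_\theta(y,\cdot)$ under which $z$ has mean $f(\theta,y)$ and $\|z-f(\theta,y)\|\le K'(1+\|\theta\|)$. Then (C1) holds with $q^0=\delta_{f(\theta,y)}\otimes\Pi_\theta(y,\cdot)$. The steps in [1] are non-increasing and square summable, hence $O(n^{-1/2})$, so they satisfy (C2).

By (C2), $\sum_ne^{-c/a(n)}<\infty$ for every $c>0$. Monotonicity then gives, for all $c,C>0$ and all large $m$,

$$\sum_{n\ge m}Ce^{-c/a(n)}\le e^{-c/(2a(m))}.\tag{3}$$

We allow three perturbations: an error in the parameter used for sampling, a rare corruption of the noise state, and an additive bias.

**Definition 1.** Let $(Z_n,Y_n)$ be adapted to $\{\mathcal F_n\}$, let $x$ be $\mathcal F_n$-measurable, and let $0\le r\le1$. The passage from $n$ to $n+1$ is an *$(x,r)$-transition* if there is an $\mathcal F_{n+1}$-measurable $Y'_{n+1}$ such that, almost surely:

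- the law of $(Z_{n+1},Y'_{n+1})$ given $\mathcal F_n$ lies in $\mathcal Q(u,Y_n)$ for some $u$ with $\|u-x\|\le r$;
- $P(Y_{n+1}\ne Y'_{n+1}\mid\mathcal F_n,Z_{n+1},Y'_{n+1})\le r$.

The event $Y_{n+1}\ne Y'_{n+1}$ is a *reset*. An *$r$-run* is an adapted process

$$\theta_{n+1}=\theta_n+a(n)[Z_{n+1}+e_n],\qquad n\ge n_0,$$

in which $e_n$ is $\mathcal F_n$-measurable, $\|e_n\|\le r_n$, and the $n$th transition is a $(\theta_n,r_n)$-transition. Here $r_n\le r$ is some deterministic sequence tending to zero. A $0$-run is the unperturbed algorithm.

Fix a nonempty closed set $H$ and nonempty compact sets $B,D$ with $B\subset\operatorname{int}D$. A run *locks in* if $\theta_n\in D$ for all $n\ge n_0$ and $\theta_n\to H$. Put

$$p_r(n_0)=\sup P(\text{the run does not lock in}),$$

where the supremum is over all $r$-runs with $\theta_{n_0}\in B$. For the unperturbed algorithm, $P(\theta_n\to H\mid\mathcal F_{n_0})\ge1-p_0(n_0)$ on $\{\theta_{n_0}\in B\}$, and $p_0\le p_r$.

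**Definition 2.** For fixed $x\in\mathbb R^d$, an *$(x,r)$-sequence* is a process $Y_0,Z_1,Y_1,\dots$ with any initial law, all of whose transitions are $(x,r)$-transitions. Write $\Sigma_k=Z_1+\dots+Z_k$. With the sequence ranging over all reset-free $(x,r)$-sequences, set

$$F_N^r(x)=\operatorname{closure}\{E[\Sigma_N]/N\},\qquad \Lambda_N^r(x,p)=\frac1N\log\sup E\,e^{\langle p,\Sigma_N\rangle}.$$

With $N\ge1$ and $0<r\le1$, define

$$F(x)=\bigcap_{N,r}F_N^r(x),\qquad\Lambda=\inf_{N,r}\Lambda_N^r,\qquad L(x,v)=\sup_p\,[\langle p,v\rangle-\Lambda(x,p)].$$

Thus $F(x)$ is the set of mean velocities that the noise can sustain near $x$. Proposition III.11 gives explicit formulas.

**Definition 3.** A *$\delta$-path* of duration $T>0$ is a Lipschitz curve $\phi:[0,T]\to\mathbb R^d$ together with a step function $(x(t),v(t))$, having finitely many pieces, such that

$$\|\phi(t)-x(t)\|\le\delta,\qquad\|\dot\phi(t)-v(t)\|\le\delta\qquad\text{a.e.}$$

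The values $(x,v)$ are its *anchors*. An anchor is *free* if $v\in F(x)$, and a path is free if all its anchors are.

Let $\mathcal R$ be the set of points $z$ such that, for every $\delta>0$, a free $\delta$-path of duration at least $1$ leads from $z$ to $z$. These play the role of chain recurrent points of $\dot\theta\in F(\theta)$. Put $\mathcal E=D^c\cup(\mathcal R\setminus H)$. The lock-in condition is:

**(L)** For some $\delta>0$, no free $\delta$-path leads from $B$ to $\mathcal E$.

## III. Lock-in Probability Calculation

### A. Estimates at a fixed parameter

In this subsection $K$ bounds the increments for parameters within distance $1$ of $x$. We enlarge the probability space when needed and use three observations.

**(P1) Conditioning.** Conditioning on an event of $\mathcal F_n$ of positive probability preserves later $(x,r)$-transitions. A finite string of such transitions can be continued with $q^0(x,\cdot)$. Hence an estimate valid for all $(x,r)$-sequences also holds conditionally on $\mathcal F_n$ for any such string starting at $n$. This includes the assertion that a mean lies in a given closed convex set.

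**(P2) Removing resets.** The first $N$ increments of an $(x,r)$-sequence agree with those of a reset-free one outside an event of probability at most $Nr$. To see this, continue from $Y'$ with $q^0(x,\cdot)$ at the first reset.

**(P3) Replay.** A reset-free $(x,r)$-sequence can be *replayed* over a cycle of $N$ steps, from any current state. Make default transitions at $x$, and after each one toss a coin with success probability $r$. At the first success, say at step $\sigma$, reset the state to the initial state of an independent copy of the sequence. Follow that copy for the rest of the cycle. All these are $(x,r)$-transitions. The sum over the cycle differs from $\Sigma_N$ of the copy by at most $2K\sigma$, and $E\sigma=1/r$.

**Lemma III.1.** The map $F$ is locally bounded, has closed graph, and has nonempty compact convex values. For each $x$ and $\eta>0$ there are $N,r$ with $F_N^r(x)\subset F(x)^\eta$. The function $L$ is nonnegative and lower semicontinuous, is infinite for $\|v\|>K$, and vanishes exactly on the graph of $F$.

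*Proof.* Each $F_N^r(x)$ is nonempty and lies in the ball of radius $K$. It is convex, since one may choose at random between two sequences at time $0$. By (P1), $F_{kN}^{r'}(x)\subset F_N^r(x)$ for $r'\le r$. These compact sets are therefore directed downwards. So their intersection is nonempty, and each of its neighbourhoods contains one of them.

If $\|x'-x\|\le r/2$, every $(x',r/2)$-sequence is an $(x,r)$-sequence. Hence $F(x')\subset F_N^r(x)$ and $\Lambda(x',p)\le\Lambda_N^r(x,p)$. It follows that $F$ has closed graph, $\Lambda(\cdot,p)$ is upper semicontinuous, and $L$ is lower semicontinuous. Also $\Lambda(x,0)=0$ gives $L\ge0$, and $\Lambda(x,p)\le K\|p\|$ gives $L=\infty$ for $\|v\|>K$.

If $v\in F(x)$, Jensen's inequality gives $\Lambda(x,p)\ge\langle p,v\rangle$, so $L(x,v)=0$. If $v\notin F_N^r(x)$, choose a unit vector $p$ and $\beta>0$ with $\langle p,v'\rangle\le\langle p,v\rangle-\beta$ for all $v'\in F_N^r(x)$. Hoeffding's lemma gives

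$$\Lambda_N^r(x,sp)\le s\langle p,v\rangle-s\beta+s^2NK^2/2,\qquad s>0.$$

Taking $s$ small shows $L(x,v)>0$. ∎

**Lemma III.2.** Fix $x$.

(a) For each $\eta>0$ there are $r,c,C>0$ such that every $(x,r)$-sequence satisfies

$$P\big(\exists k:\operatorname{dist}(\Sigma_k,kF(x))>\eta k+b\big)\le Ce^{-cb},\qquad b\ge0.$$

(b) For each $v$ and $\ell<L(x,v)$ there are $r,C>0$ such that every $(x,r)$-sequence satisfies $P(\|\Sigma_k/k-v\|\le r)\le Ce^{-\ell k}$ for all $k\ge1$.

Both statements remain true when $r$ is decreased.

*Proof.* (a) Choose $N,r$ with $F_N^r(x)\subset F(x)^{\eta/4}$, and decrease $r$ until $2KNr\le\eta/4$. By (P1) and (P2), the average of $N$ consecutive increments has conditional mean in $F(x)^{\eta/2}$. Apply Lemma A.1 of the Appendix.

(b) Choose $p,N,r$ with $\langle p,v\rangle-\Lambda_N^r(x,p)>\ell$. By (P1) and (P2), after decreasing $r$,

$$E\big[e^{\langle p,\Sigma_{j+N}-\Sigma_j\rangle}\mid\mathcal F_j\big]\le e^{N\Lambda_N^r(x,p)}+Nre^{NK\|p\|}\le e^{N(\langle p,v\rangle-r\|p\|-\ell)}.$$

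Hence $Ee^{\langle p,\Sigma_k\rangle}\le Ce^{k(\langle p,v\rangle-r\|p\|-\ell)}$. On the event in question, $\langle p,\Sigma_k\rangle\ge k(\langle p,v\rangle-r\|p\|)$. Markov's inequality finishes the proof. ∎

The next lemma is the converse of Lemma III.2.

**Lemma III.3.** Fix $x,v$, $0<r\le1$ and $\eta>0$. In each case below there is a rule for generating $(x,r)$-transitions, from any initial state, with the stated property. The constants do not depend on the initial state.

(a) If $v\in F(x)$, there are $c,C>0$ with $P(\exists k:\|\Sigma_k-kv\|>\eta k+b)\le Ce^{-cb}$ for all $b\ge0$.

(b) If $L(x,v)<\infty$, there are $b,c>0$ such that, for all $m$,

$$P\big(\|\Sigma_k-kv\|\le\eta k+b\text{ for all }k\le m\big)\ge c\,e^{-m(L(x,v)+\eta)}.$$

*Proof.* (a) Take $N$ with $2K/(rN)\le\eta/4$. Since $v\in F_N^r(x)$, some reset-free $(x,r)$-sequence has $\|E\Sigma_N/N-v\|\le\eta/4$. Replay it in every cycle. The cycle averages have conditional means within $\eta/2$ of $v$, so Lemma A.1 applies.

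(b) Partition the ball of radius $K$ into $I$ Borel cells of diameter at most $\eta/4$, and pick $v_i$ in cell $i$. Choose $N$ with $2K/N\le\eta/4$ and $N^{-1}\log(2I/r)\le\eta/2$. Let $e^{-N\ell_i}$ be the supremum of $P(\Sigma_N/N\in\text{cell }i)$ over reset-free $(x,r)$-sequences. Discard the cells where this supremum is zero. Then

$$\Lambda(x,p)\le\max_i[\langle p,v_i\rangle-\ell_i]+\frac\eta4\|p\|+\frac{\log I}N.$$

With $\lambda$ ranging over probability vectors and $\|e\|\le\eta/4$, this yields

$$L(x,v)+\frac{\log I}N\ge\sup_p\min_{\lambda,e}\Big[\Big\langle p,\,v-\sum_i\lambda_iv_i-e\Big\rangle+\sum_i\lambda_i\ell_i\Big].$$

The bracket is affine in $p$ and in $(\lambda,e)$, and the latter ranges over a compact convex set. By the minimax theorem the two operations can be exchanged. A minimizer must make the coefficient of $p$ vanish. After a small adjustment we obtain a rational $\lambda$ with

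$$\Big\|v-\sum_i\lambda_iv_i\Big\|\le\frac\eta2,\qquad\sum_i\lambda_i\ell_i\le L(x,v)+\frac{\log I}N+\frac\eta2.$$

For each $i$ choose a sequence whose average lies in cell $i$ with probability at least $e^{-N\ell_i}/2$. Replay these in a periodic order with frequencies $\lambda_i$. Call a cycle of type $i$ successful if the first toss succeeds and the average of the copy lies in cell $i$. These events are independent and have probabilities at least $re^{-N\ell_i}/2$.

The sum over a successful cycle is within $N\eta/2$ of $Nv_i$. If a period has $N'$ steps, all its cycles succeed with probability at least $e^{-N'(L(x,v)+\eta)}$, and its sum is then within $N'\eta$ of $N'v$. The constants $b$ and $c$ account for the last incomplete period. ∎

### B. From runs to paths

From now on $K$ bounds the increments for parameters in $D^2$. For $0<\delta\le1$ put

$$K_1=K+1,\qquad T_0=\min\Big\{1,\frac{\operatorname{dist}(B,D^c)}{2K_1}\Big\},\qquad\rho=\rho(\delta)=\frac{\delta T_0}{5K_1}.$$

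Given $0<\tau\le1/(2K_1)$ and $n_0$ with $a(n_0)\le\tau$, let

$$n_{k+1}=\min\{n:t(n)\ge t(n_k)+\tau\}.\tag{4}$$

*Block $k$* runs from $n_k$ to $n_{k+1}$. Its duration $\tau_k=t(n_{k+1})-t(n_k)$ lies in $[\tau,2\tau]$, and its velocity is $w_k=(\theta_{n_{k+1}}-\theta_{n_k})/\tau_k$. If $\theta_{n_k}\in D$, then by induction $\|Z_{n+1}\|\le K$ throughout the block, and the iterates stay within $2K_1\tau$ of $\theta_{n_k}$.

We call $(x,v)$ a *$\delta$-anchor* of the block if $\theta_{n_k}$ and $\theta_{n_{k+1}}$ are within $\delta$ of $x$, and $\|w_k-v\|\le\delta$.

**Lemma III.4.** For each $\delta\in(0,1]$ there is $r_\delta\in(0,1]$ with the following property. If $2K_1\tau\le r_\delta$, there are $c,C>0$ such that every $r_\delta$-run satisfies

$$P(\theta_{n_k}\in D\text{ and block }k\text{ has no free }\delta\text{-anchor})\le Ce^{-c/a(n_k)}.$$

*Proof.* For $x\in D$, take $r(x)\le\delta/3$ from Lemma III.2(a) with $\eta=\delta/3$. Cover $D$ by finitely many balls with centres $x_i$ and radii $r(x_i)/2$. Set $r_\delta=\min_ir(x_i)/4$.

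If $\theta_{n_k}$ lies in ball $i$, the block stays within $\delta$ of $x_i$ and consists of $(x_i,r(x_i))$-transitions. Apply Lemma III.2(a) with $b=\eta\tau/a(n_k)$, followed by Lemma A.2. Outside an event of the stated probability, $\operatorname{dist}(w_k,F(x_i))\le2\eta+r_\delta\le\delta$. ∎

**Lemma III.5.** Suppose $\theta_n\in D$ for $j\le n<m$. Let $J$ be a set of blocks contained in $[j,m]$, each with a $\delta$-anchor. Suppose their total duration is at least $T_0$ and at least $t(m)-t(j)-\rho$. If $\|z-\theta_j\|\le\rho$ and $\|z'-\theta_m\|\le\rho$, then a $2\delta$-path leads from $z$ to $z'$. Its anchors are those of $J$, in order, each held for the duration of its block.

*Proof.* Start at $z$ and move with velocity $w_k$ for time $\tau_k$, successively for $k\in J$. The omitted steps have total displacement at most $K_1\rho$. So each segment is a translate of $[\theta_{n_k},\theta_{n_{k+1}}]$ by at most $2K_1\rho$, and the polygon ends within $3K_1\rho$ of $z'$.

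Add the linear function of time that moves its endpoint to $z'$. Altogether, positions have changed by at most $5K_1\rho\le\delta$ and velocities by at most $3K_1\rho/T_0\le\delta$. ∎

**Lemma III.6.** Consider an $r$-run with $\theta_{n_0}\in B$, and let $\rho>0$. Almost surely on the event that it does not lock in, there are $m$ and $z\in\mathcal E$ with

$$\theta_n\in D\quad(n_0\le n<m),\qquad t(m)-t(n_0)\ge2T_0,\qquad\|\theta_m-z\|\le\rho.\tag{5}$$

*Proof.* If the run leaves $D$, let $m$ be the first exit and $z=\theta_m$. Otherwise the run has a limit point outside $H$. It therefore suffices to show that, almost surely on the event of staying in $D$, all limit points lie in $\mathcal R$.

Fix a rational $\delta\in(0,1]$. Since $r_n\to0$, the run is an $r_\delta$-run from some index onwards. Form blocks from a late enough index, with $2K_1\tau\le r_\delta$ and $4\tau\le\rho(\delta)$. By Lemma III.4 and the Borel–Cantelli lemma, all but finitely many blocks have free $\delta$-anchors.

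For a limit point $z$, choose late indices $j<m$ such that $t(m)-t(j)\ge2$ and both iterates are within $\rho(\delta)$ of $z$. Lemma III.5 gives a free $2\delta$-path from $z$ to $z$ of duration at least $1$. Hence $z\in\mathcal R$. ∎

### C. From paths to runs

Part (b) of the next lemma is needed only in Section IV. It uses the following regularity assumption.

**(C3)** $1/a(n+1)-1/a(n)\to\gamma\in[0,\infty)$.

For $a(n)=a_0n^{-\kappa}$ we have $\gamma=0$ if $\kappa<1$, and $\gamma=1/a_0$ if $\kappa=1$. Under (C3), $\log(a(j)/a(j+1))=(\gamma+o(1))a(j)$. Hence, as $n\to\infty$ and uniformly in $j\ge n$,

$$a(n)/a(j)=\exp\{(\gamma+o(1))(t(j)-t(n))\}.\tag{6}$$

By a Riemann sum, uniformly for $0\le s<s'$ in a bounded range,

$$a(n)\,\#\{j:s\le t(j)-t(n)<s'\}=\int_s^{s'}e^{\gamma t}dt+o(1).\tag{7}$$

The *cost* of a path is $\mathcal I=\int_0^Te^{\gamma t}L(x(t),v(t))\,dt$.

**Lemma III.7.** Fix a $\delta$-path of duration $T$, and let $0<\epsilon\le\delta\le1/4$. Let $n$ be large, and let $m$ be the last index with $t(m)\le t(n)+T$. Suppose $\|\theta_n-\phi(0)\|\le\delta\min(1,T)$. Then the process can be continued up to $m$, with $r_j=4\delta$, so that $P(\|\theta_m-\phi(T)\|\le\epsilon\mid\mathcal F_n)$ is at least:

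(a) $1-Ce^{-c/a(n)}$, if the path is free;

(b) $e^{-(\mathcal I+\epsilon)/a(n)}$, if (C3) holds and $\mathcal I<\infty$.

The constants and the threshold for $n$ do not depend on $(\theta_n,Y_n)$.

*Proof.* Put $s_j=t(j)-t(n)$ and $\psi(s)=\phi(s)+(1-s/T)(\theta_n-\phi(0))$. Then $\|\psi-x\|\le2\delta$ and $\|\dot\psi-v\|\le2\delta$. Use the bias $e_j=a(j)^{-1}\int_{s_j}^{s_{j+1}}(\dot\psi-v)\,ds$, so that

$$\theta_j-\psi(s_j)=\sum_{i=n}^{j-1}a(i)Z_{i+1}-\int_0^{s_j}v(s)\,ds.$$

While $s_j$ lies in a piece with anchor $(x,v)$, use the corresponding rule of Lemma III.3, with $r=\delta$ and some $\eta\le\epsilon/(4T)$. As long as $\|\theta_j-\psi(s_j)\|\le\delta$, this produces $(\theta_j,4\delta)$-transitions. If that inequality fails, switch to $q^0(\theta_j,Y_j)$ and zero bias.

Consider the process in which the switch is never made, and let $J$ be the number of pieces. Suppose that on every piece the partial sums satisfy $\|\Sigma_k-kv\|\le\eta k+b$. Lemma A.2 then gives

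$$\max_{n\le j\le m}\|\theta_j-\psi(s_j)\|\le\eta T+Ja(n)b+O(a(n)).$$

The last term comes from the steps that straddle two pieces. In case (a) take $b=\epsilon/(4Ja(n))$. In case (b) take the largest of the constants $b$ from Lemma III.3(b).

For large $n$ the right side is at most $3\epsilon/4$, so no switch occurs on this event. Since $\|\psi(s_m)-\phi(T)\|=O(a(n))$, we also get $\|\theta_m-\phi(T)\|\le\epsilon$.

In case (a), a union bound over the pieces gives the required probability. In case (b), Lemma III.3(b) and (7) bound it below by

$$\exp\Big\{-\Big(\mathcal I+\eta\int_0^Te^{\gamma t}dt+o(1)\Big)\Big/a(n)\Big\}.$$

It remains to choose $\eta$ small. ∎

**Lemma III.8.** Let $z\in\mathcal R$ and $0<\delta\le1/4$. There is a sequence $\beta(n)\to0$ with the following property. For large $n$, a process with $\|\theta_n-z\|\le\delta$ can be continued as a $4\delta$-run that has $z$ as a limit point with conditional probability at least $1-\beta(n)$.

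*Proof.* Put $\delta_k=\delta/k$. Let loop $k$ be a free $\delta_k$-path from $z$ to $z$ of duration at least $1$. Apply Lemma III.7(a) to it with $\epsilon=\delta_{k+1}$, obtaining constants $c_k,C_k$. Choose increasing integers $\nu_k$, beyond the thresholds of that lemma, with $a(\nu_1)\le1$ and $\sum_{j\ge\nu_k}C_ke^{-c_k/a(j)}\le2^{-k}$.

Starting at $n\ge\nu_1$, traverse loop $1$ repeatedly. Pass from loop $k$ to loop $k+1$ when a traversal ends at an index at least $\nu_{k+1}$. A successful traversal of loop $k$ ends within $\delta_{k+1}$ of $z$, so either loop can follow it. After an unsuccessful traversal, use the default kernel forever.

The schedule is deterministic and its perturbation levels tend to zero. The probability of any unsuccessful traversal is at most

$$\beta(n)=\sum_k\ \sum_{j\ge\max(n,\nu_k)}C_ke^{-c_k/a(j)},$$

which tends to zero by dominated convergence. ∎

### D. The lock-in theorem

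**Theorem III.9.** Assume (C1) and (C2).

(a) If (L) holds, there are $r,c,\tau>0$ such that, for all large $n_0$,

$$p_0(n_0)\le p_r(n_0)\le e^{-c/a(n_1)}\le e^{-c/a(n_0)},$$

where $n_1$ is given by (4).

(b) If (L) fails, then $p_r(n_0)\to1$ for every $r\in(0,1]$.

*Proof.* (a) Choose $\delta\le1$ such that no free $2\delta$-path leads from $B$ to $\mathcal E$. Take $r=r_\delta$, and take $\tau$ with $2K_1\tau\le r_\delta$ and $4\tau\le\rho$.

Suppose the run does not lock in, and take $m,z$ from (5). The blocks with $k\ge1$ contained in $[n_0,m]$ omit at most $4\tau\le\rho$ units of time. Their total duration is therefore at least $T_0$. If all of them had free $\delta$-anchors, Lemma III.5 would give a free $2\delta$-path from $\theta_{n_0}$ to $z$, which is impossible. By Lemma III.4,

$$p_r(n_0)\le\sum_{k\ge1}Ce^{-c/a(n_k)}\le\sum_{n\ge n_1}Ce^{-c/a(n)}.$$

Now use (3) and rename $c$.

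(b) Put $\delta=r/4$ and take a free $\delta$-path from $B$ to some $z\in\mathcal E$. Start at its initial point and apply Lemma III.7(a). If $z\notin D$, take $\epsilon<\operatorname{dist}(z,D)$. The run then leaves $D$ with probability tending to one.

If $z\in\mathcal R\setminus H$, take $\epsilon=\delta$ and continue by Lemma III.8. With probability tending to one, $z$ is a limit point, so $\theta_n\not\to H$. ∎

*Remark 2.* Part (b) concerns robust lock-in. A particular unperturbed algorithm may lock in although (L) fails, for example because its noise drives it away from a saddle [23]. The theorem says that every sufficient condition which tolerates the perturbations of Definition 1 must imply (L).

### E. Discussion on the assumptions

#### 1) Attractors satisfy (L)

Let $H$ and $A$ be compact, with $H\subset\operatorname{int}A$. Say that $H$ *attracts* $A$ if the solutions of $\dot\theta\in F(\theta)$ starting in $A$ stay in one bounded set and approach $H$ uniformly. If $F=\{h\}$ with $h$ Lipschitz, an asymptotically stable $H$ attracts every such $A$ in its domain of attraction.

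**Proposition III.10.** Suppose $H$ attracts $A$. For each $\epsilon>0$ there are $T,\delta>0$ such that free $\delta$-paths starting in $A$ lie in $H^\epsilon$ at all times $t\ge T$. Moreover $\mathcal R\cap A\subset H$, and (L) holds for every compact $B\subset A$ when $D$ is a large enough ball.

*Proof.* We use the convergence theorem for differential inclusions [16, Section 1.4]. For $F$ as in Lemma III.1, it says that a uniform limit of equi-Lipschitz curves $\phi_j$ is a solution, provided that the distance from $(\phi_j,\dot\phi_j)$ to the graph of $F$ tends to zero almost everywhere.

Let $D$ be a ball containing the $1$-neighbourhood of all solutions from $A$. We may assume $H^\epsilon\subset A$. Choose $T$ after which these solutions lie in $H^{\epsilon/2}$.

For small $\delta$, a free $\delta$-path from $A$ does not reach $\partial D$ during $[0,2T]$, and it lies in $H^\epsilon$ during $[T,2T]$. Otherwise the Arzelà–Ascoli theorem and the convergence theorem would give a solution contradicting the choice of $D$ or $T$. Restarting at $T,2T,\dots$ shows that the path never leaves $D$ and lies in $H^\epsilon$ from time $T$ on.

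If $z\in\mathcal R\cap A$, repeating a loop at $z$ shows that $z\in H^\epsilon$ for every $\epsilon$, so $z\in H$. If a free $\delta$-path from $A$ reaches $z\in\mathcal R$, appending loops shows that $z\in H^\epsilon\subset A$, so again $z\in H$. This proves (L). ∎

#### 2) Computing the mean field

**Proposition III.11.** Consider (1), with $\mathcal Q$ as in Remark 1.

(a) Suppose $(I-\Pi_\theta)\chi_\theta=f(\theta,\cdot)-h(\theta)$, where $h$ is continuous, each $\chi_\theta$ is bounded and measurable, and $\theta\mapsto\chi_\theta$ is continuous in the supremum norm. Then $F(x)=\{h(x)\}$.

(b) Suppose $S$ is compact metric, $f$ is continuous, and $\Pi_\theta(y,\cdot)$ is weakly continuous in $(\theta,y)$. Then

$$F(x)=\Big\{\int f(x,y)\Gamma(dy):\ \Gamma\text{ is an invariant law of }\Pi_x\Big\}.$$

(c) Suppose $S$ is finite, with no continuity assumed. Put

$$A(x,y)=\bigcap_{r>0}\overline{\operatorname{conv}}\{(f(u,y),\Pi_u(y,\cdot)):\|u-x\|\le r\}.$$

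Then $F(x)$ consists of the vectors $\sum_y\Gamma(y)g_y$, where $(g_y,P_y)\in A(x,y)$ for each $y$, and $\Gamma$ is an invariant law of the matrix with rows $P_y$.

*Proof.* (a) We have

$$f(u,\cdot)+\Pi_u\chi_x-\chi_x=h(u)+(I-\Pi_u)(\chi_u-\chi_x).\tag{8}$$

The right side tends uniformly to $h(x)$ as $u\to x$. Summing along a reset-free $(x,r)$-sequence shows that $E[\Sigma_N+\chi_x(Y_N)-\chi_x(Y_0)]/N\to h(x)$ as $r\to0$, uniformly in $N$ and in the sequence. Let $N\to\infty$ as well, and recall that $F(x)$ is nonempty.

(b) A stationary chain at parameter $x$ gives the inclusion $\supset$. Conversely, let $v\in F(x)$. Choose reset-free $(x,1/N)$-sequences with $E\Sigma_N/N\to v$, and let $\Gamma_N$ be the average of the laws of $Y_0,\dots,Y_{N-1}$. Uniform continuity gives $\int f(x,\cdot)\,d\Gamma_N\to v$. Together with telescoping, it gives $\int(\Pi_x\varphi-\varphi)\,d\Gamma_N\to0$ for every continuous $\varphi$. Any weak limit point of $\Gamma_N$ is the required invariant law.

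(c) For $v\in F(x)$, take the same sequences. Let $g_y^N$ and $P_y^N$ be the mean increment and the next-state law at a uniformly chosen step $k<N$, given $Y_k=y$. If $\Gamma_N(y)=0$, use the values at parameter $x$. This pair lies in the closed convex hull above with $r=1/N$. Moreover $\sum_y\Gamma_N(y)g_y^N=E\Sigma_N/N$ and $\Gamma_NP^N-\Gamma_N=O(1/N)$. A convergent subsequence gives the representation.

Conversely, fix $N$ and $r$. Approximate each $(g_y,P_y)$ by a finite mixture over parameters within $r$ of $x$. Start from $\Gamma$, and draw the parameter from that mixture at each visit to $y$. As the approximation improves, $E\Sigma_N/N\to\sum_y\Gamma(y)g_y$. ∎

Assumption (A1) of [1] is written with a limit superior. It is described in their abstract, and used in their proof, as boundedness of the noise state space. We read it in that way.

**Corollary III.12.** Assume the hypotheses of [1, Theorem III.4], with the step-size assumption weakened to (C2), and with Lipschitz continuity of the Poisson solution weakened to continuity in the supremum norm. Then there are $c,\tau>0$ such that, for large $n_0$,

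$$P(\theta_n\to H\mid\theta_{n_0}\in B)\ge1-e^{-c/a(n_1)}\ge1-e^{-c\tau/s(n_0)}.$$

*Proof.* Proposition III.11(a) gives $F=\{h\}$. Proposition III.10, applied to the closure of their open set $B$, gives (L). Apply Theorem III.9(a). For the second inequality, note that $s(n_0)\ge\sum_{n_0\le n<n_1}a(n)^2\ge\tau a(n_1)$. ∎

For $a(n)=1/(n\log n)$ we have $\log n_1=(e^\tau+o(1))\log n_0$. This gives the last row of the table in Section I.

#### 3) Unbounded noise

Definition 2 allows every initial state. This can make $F$ large when the noise needs a long time to return from far away. For the unperturbed algorithm, a drift condition removes the difficulty.

Suppose there are a measurable $W:S\to[1,\infty)$, $\lambda\in(0,1)$ and $b_0<\infty$ such that

$$\int W(y')\,q(dz,dy')\le\lambda W(y)+b_0\qquad\text{for all }\theta,\ y\text{ and }q\in\mathcal Q(\theta,y).\tag{9}$$

Put $\bar W=1+b_0/(1-\lambda)$. Define $F_W$ like $F$, using only sequences with $EW(Y_0)\le\bar W$.

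**Proposition III.13.** Assume (C1), (C2) and (9), and suppose (L) holds with $F_W$ in place of $F$. Then there are $c,\tau>0$ such that, for large $n_0$, a $0$-run with $\theta_{n_0}\in B$ fails to lock in with probability at most $E[W(Y_{n_0})]\,e^{-c/a(n_1)}$.

For (1), $F_W=\{h\}$ if the hypotheses of Proposition III.11(a) hold with the supremum norm replaced by $\sup_y\|\chi(y)\|/W(y)$.

*Proof.* Without resets, $EW(Y_k)\le\lambda^kEW(Y_0)+\bar W-1$. The constraint $EW(Y_0)\le\bar W$ can therefore be met. It is preserved by mixtures and, by (9), by time shifts. So the assertions about $F$ in Lemma III.1 hold for $F_W$. The identity $F_W=\{h\}$ follows from (8) as before, because $EW(Y_k)\le\bar W$.

We prove Lemma III.2(a) for reset-free sequences, with $F_W$ in place of $F$ and with the bound $C\,E[W(Y_0)]e^{-cb}$. Take $R\ge\max(4,16K/\eta)\bar W$, and take $j$ with $\lambda^jR\le1$. A sequence started in $\{W\le R\}$ satisfies the constraint after $j$ steps. Hence, for small $r$ and large $N\ge j$, a cycle of $N$ steps starting in $\{W\le R\}$ has an average whose conditional mean lies in $F_W(x)^{\eta/4}$.

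In all other cycles, replace the increments by a fixed element of $F_W(x)$. Lemma A.1, with $\eta/2$ and $b/2$, controls the modified sums.

It remains to bound the modification. Put $W_i=W(Y_{iN})$ and $\nu_i=\#\{l<i:W_l>R\}$. We have

$$E[R+W_{i+1}\mid\mathcal F_{iN}]\le R+\bar W+W_i/4.$$

The right side is always at most $e^{\bar W/R}(R+W_i)$. It is at most $\frac34(R+W_i)$ when $W_i>R$. Thus $(R+W_i)(4/3)^{\nu_i}e^{-i\bar W/R}$ is a supermartingale.

By the maximal inequality, $\nu_i\le4i\bar W/R+4y$ for all $i$, outside an event of probability at most $2E[W_0]e^{-y}$. The modification then changes $\Sigma_k$ by at most

$$2KN\nu_{\lceil k/N\rceil}\le\eta k/2+2KN+8KNy.$$

Choosing $y$ with $2KN+8KNy=b/2$ proves the estimate.

Lemma III.4 now holds for $0$-runs, with the extra factor $EW(Y_{n_k})\le\bar W\,EW(Y_{n_0})$. The proofs of Lemma III.6 and Theorem III.9(a) apply unchanged. ∎

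In particular, (A1) of [1] can be replaced by (9) with $W(y)=1+\|y\|$.

#### 4) Step sizes

The familiar condition $a(n)\log n\to0$ cannot be dropped. Let $\theta_{n+1}=\theta_n+a(n)(Y_{n+1}-\theta_n)$ with independent fair signs $Y_n$, so that $F(\theta)=\{-\theta\}$. Suppose $a(n)\ge\beta/\log n$ along a subsequence, for some $\beta>0$.

Along this subsequence, with probability tending to one, there are $\lfloor\log n\rfloor$ consecutive plus signs between $n/2$ and $n$. Their step sizes sum to at least $\beta/2$. Such strings therefore occur infinitely often almost surely, which rules out convergence to $0$.

## IV. Exact Exponent of the Lock-in Probability

Assume (C3), and define

$$\mathcal V_\delta=\inf\Big\{\int_0^Te^{\gamma t}L(x(t),v(t))\,dt:\ \delta\text{-paths from }B\text{ to }\mathcal E\Big\},\qquad\mathcal V=\lim_{\delta\downarrow0}\mathcal V_\delta\in[0,\infty].$$

The limit exists by monotonicity.

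*Remark 3.* Suppose $S$ is finite and $\mathcal Q(\theta,y)=\{q_\theta(y,\cdot)\}$ is weakly continuous in $\theta$. Let $M$ be the matrix with entries $\int e^{\langle p,z\rangle}q_x(y;dz,\{y'\})$. Then $\inf_r\Lambda_N^r(x,p)=N^{-1}\log\|M^N\|_\infty$. So $\Lambda(x,p)$ is the logarithm of the spectral radius of $M$, whether or not the chain is irreducible.

### A. The robust exponent

**Theorem IV.1.** Assume (C1)–(C3). Then

$$\lim_{r\downarrow0}\ \liminf_{n_0\to\infty}a(n_0)\log p_r(n_0)=\lim_{r\downarrow0}\ \limsup_{n_0\to\infty}a(n_0)\log p_r(n_0)=-\mathcal V.$$

In particular, $\limsup a(n_0)\log p_0(n_0)\le-\mathcal V$. Moreover, $\mathcal V>0$ if and only if (L) holds.

*Proof. Lower bound.* Put $\delta=r/4$, and take any $\delta$-path from $B$ to $\mathcal E$ of finite cost $\mathcal I$. Repeat the proof of Theorem III.9(b) with Lemma III.7(b). For every small $\epsilon$ and all large $n_0$, this gives $p_r(n_0)\ge\frac12e^{-(\mathcal I+\epsilon)/a(n_0)}$. Hence

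$$\liminf_{n_0\to\infty}a(n_0)\log p_r(n_0)\ge-\mathcal V_{r/4}\ge-\mathcal V.$$

With Theorem III.9(a), this shows that (L) implies $\mathcal V>0$. If (L) fails, then $\mathcal V=0$, since free paths cost nothing.

*Upper bound.* We may assume $\mathcal V>0$. Fix $0<U<\mathcal V$ and $0<\epsilon<1/2$. Choose $\delta\le1$ with $\mathcal V_{2\delta}>U$, and put $\rho=\rho(\delta)$ and $\ell^*=2U/\rho$. We assign a charge to each block, bound an exponential moment of the total charge, and show that failure forces a large total.

*Step 1: charges.* Measure the distance between pairs by the larger of the two component distances. Let $\mathcal C$ be the compact set of points of $D\times\{\|v\|\le K\}$ at distance at least $\delta/2$ from the graph of $F$.

At $(x,v)\in\mathcal C$ put $\ell(x,v)=\min(L(x,v),\ell^*)>0$. Lemma III.2(b), with exponent $(1-\epsilon)\ell(x,v)$, supplies a radius $r(x,v)\le\delta$. Cover $\mathcal C$ by finitely many balls with centres $(x_i,v_i)$ and radii $r(x_i,v_i)/2$. Let $\ell_*>0$ be a lower bound for the numbers $\ell(x_i,v_i)$.

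Choose $r,\tau>0$ so small that $r+2K_1\tau$ is at most each of these radii and at most $\delta/2$, and also

$$4\tau\le\rho,\qquad r+K(e^{2(\gamma+1)\tau}-1)\le\delta/2.$$

Consider an $r$-run and a block that starts in $D$. Let $N_k=n_{k+1}-n_k$, and let $\bar Z_k$ be the unweighted average of its increments. For large $n_0$, (6) shows that the steps within a block differ by a factor at most $e^{2(\gamma+1)\tau}$. Hence $\|w_k-\bar Z_k\|\le\delta/2$. Every pair within $\delta/2$ of $X_k=(\theta_{n_k},\bar Z_k)$ is therefore a $\delta$-anchor of the block.

If $X_k\notin\mathcal C$, give the block a free anchor and the charge $\ell_k=0$. Otherwise use the centre $(x_i,v_i)$ of the first ball containing $X_k$, and set $\ell_k=\ell(x_i,v_i)$. Blocks starting outside $D$ have charge $0$.

*Step 2: exponential moment.* If $\|\theta_{n_k}-x_i\|\le r(x_i,v_i)/2$, the block consists of $(x_i,r(x_i,v_i))$-transitions. The conditional probability that it is assigned to ball $i$ is thus at most $Ce^{-(1-\epsilon)\ell(x_i,v_i)N_k}$. Since $N_k\ge\tau/a(n_k)$,

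$$E\big[e^{(1-2\epsilon)N_k\ell_k}\mid\mathcal F_{n_k}\big]\le1+C'e^{-\epsilon\ell_*\tau/a(n_k)}.$$

By iterated conditioning, monotone convergence and (3), for large $n_0$,

$$E\exp\Big\{(1-2\epsilon)\sum_{k\ge0}N_k\ell_k\Big\}\le2.\tag{10}$$

*Step 3: the charge of a failure.* Put $s_k=t(n_k)-t(n_0)$ and $g_k=\int_{s_k}^{s_{k+1}}e^{\gamma t}dt\ge\tau_k$. We claim that failure almost surely implies $\sum_k\ell_kg_k\ge U$.

Suppose not, and take $m,z$ from (5). The blocks with $\ell_k=\ell^*$ have total duration at most $U/\ell^*=\rho/2$. Omit them and the last incomplete block before $m$. At most $\rho$ units of time are lost. For each remaining block, $\ell_k$ is the value of $L$ at its anchor.

Lemma III.5 gives a $2\delta$-path from $\theta_{n_0}$ to $z$. Omission only moves blocks to earlier times, so this path costs at most $\sum_k\ell_kg_k<U$. This contradicts $\mathcal V_{2\delta}>U$ and proves the claim.

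*Step 4: conclusion.* Put $G=U/\ell_*$. Every nonzero charge is at least $\ell_*$, so failure also implies $\sum_k\ell_k\min(g_k,G)\ge U$. For large $n_0$ we have

$$a(n_0)N_k\ge(1-\epsilon)\min(g_k,G)\qquad\text{for all }k.\tag{11}$$

If $\gamma=0$, this follows from $a(n_0)N_k\ge\tau_k=g_k$. If $\gamma>0$, then (6) gives $a(n_0)N_k\ge\tau e^{\gamma s_k/2}$, which exceeds $G$ once $s_k$ exceeds a fixed number. For the remaining blocks, (11) follows from (7).

So failure implies $\sum_kN_k\ell_k\ge(1-\epsilon)U/a(n_0)$. By (10),

$$p_r(n_0)\le2\exp\{-(1-2\epsilon)(1-\epsilon)U/a(n_0)\}.$$

Since $p_r$ is non-decreasing in $r$, letting $\epsilon\downarrow0$ and $U\uparrow\mathcal V$ completes the proof. ∎

### B. Attainment without perturbations

We now show that the constant $\mathcal V$ cannot be improved in general, even for $r=0$. Consider

$$\theta_{n+1}=\theta_n+a(n)g(\theta_n,Y_{n+1}),\qquad\Pi_\theta(y,dy')=\pi_\theta(y,y')\mu(dy'),$$

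with the corresponding singleton $\mathcal Q$. Assume that $g$ is bounded, and Lipschitz in $\theta$ uniformly in $y$. Assume that $\pi$ is bounded above and away from zero, and is uniformly continuous in $\theta$, uniformly in $(y,y')$.

**Theorem IV.2.** In this setting assume (C2) and (C3), and let $H\subset\operatorname{int}B$. Let $D_\alpha$, $0<\alpha<1$, be compact sets attracted by $H$, with $B\subset\operatorname{int}D_\alpha$ and $D_\alpha\subset\operatorname{int}D_{\alpha'}$ for $\alpha<\alpha'$. For all but countably many $\alpha$, the choice $D=D_\alpha$ gives

$$\lim_{n_0\to\infty}a(n_0)\log p_0(n_0)=-\mathcal V.$$

*Proof.* The function $\alpha\mapsto\mathcal V(D_\alpha)$ is non-decreasing, so it is right continuous outside a countable set. Fix such an $\alpha$. By Theorem IV.1, only the lower bound for finite $\mathcal V(D_\alpha)$ is needed. Let $U>\mathcal V(D_\alpha)$, and choose $\alpha'>\alpha$ such that $D'=D_{\alpha'}$ has $\mathcal V(D')<U$.

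By Proposition III.10, $\mathcal R\cap D'\subset H$. So for each $\delta$ there is a $\delta$-path from $B$ to the complement of $D'$ with cost less than $U$. Stop it when it first hits $\partial D'$, and start it at its last earlier visit to $B$. This does not increase the cost.

*The duration is bounded as $\delta\to0$.* Choose $\epsilon$ with $H^{2\epsilon}\subset B$. Take $T_1$ and $\delta_1\le1$ from Proposition III.10 for $D'$ and this $\epsilon$, and let $\delta\le\delta_1/3$.

The anchors lie in a compact set that does not depend on $\delta$. On the part of this set at distance at least $\delta_1/3$ from the graph of $F$, Lemma III.1 gives $L\ge\ell_0>0$. The pieces with such anchors have total duration at most $U/\ell_0$.

Choose $\sigma\in(0,1]$ with $(\|g\|_\infty+1)\sigma\le\min(\epsilon,\delta_1/3)$. Suppose the duration exceeds $T^*=(T_1+1)\lceil U/(\ell_0\sigma)\rceil$. Then, in some window of length $T_1+1$, those pieces take time at most $\sigma$. Delete them, translate the remaining pieces so that they join, and move the anchors to nearby points of the graph.

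The result is a free $\delta_1$-path from $D'$ of duration at least $T_1$, so it ends in $H^\epsilon$. The original path then lies in $H^{2\epsilon}\subset B$ at the end of the window. This contradicts the choice of its starting point, so the duration is at most $T^*$.

*Removing the perturbations.* By Lemma III.7(b), some $4\delta$-run with a deterministic initial state has $\theta_m$ within $\delta$ of $\partial D'$ with probability at least $e^{-(U+\delta)/a(n_0)}$. By (7), $m-n_0\le C/a(n_0)$. Here and below $C$ does not depend on $\delta$.

Put $\xi_{n_0}=Y_{n_0}$ and $\xi_n=Y'_n$ for $n>n_0$. Define

$$\tilde\theta_{n_0}=\theta_{n_0},\qquad\tilde\theta_{n+1}=\tilde\theta_n+a(n)g(\tilde\theta_n,\xi_{n+1}).$$

Since $\|Z_{n+1}+e_n-g(\theta_n,\xi_{n+1})\|\le C\delta$, Gronwall's inequality gives $\|\tilde\theta_n-\theta_n\|\le C\delta$ for $n\le m$.

Let $\omega$ be the modulus of continuity of $\pi$. Given $\mathcal F_n$, the density of $\xi_{n+1}$ is at most

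$$\pi_{\tilde\theta_n}(\xi_n,\cdot)+\omega(C\delta)+\|\pi\|_\infty\mathbf 1\{Y_n\ne\xi_n\}.$$

By Definition 1, the indicator has conditional mean at most $4\delta$ given $\xi_{n_0},\dots,\xi_n$. As $\pi$ is bounded below, the density of $\xi_{n+1}$ given these variables is at most $e^{\zeta(\delta)}\pi_{\tilde\theta_n}(\xi_n,\cdot)$, where $\zeta(\delta)\to0$ as $\delta\to0$.

The law of $(\tilde\theta_n,\xi_n)_{n_0\le n\le m}$ is therefore at most $e^{\zeta(\delta)(m-n_0)}$ times the law of the unperturbed algorithm. For small $\delta$, every point within $(C+1)\delta$ of $\partial D'$ lies outside $D_\alpha$. Hence, for large $n_0$,

$$p_0(n_0)\ge\exp\{-(U+\delta+C\zeta(\delta))/a(n_0)\}.$$

Let $n_0\to\infty$, then $\delta\downarrow0$, and finally $U\downarrow\mathcal V(D_\alpha)$. ∎

## V. Almost Sure Convergence and Related Literature

### A. Convergence without a stability assumption

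**Corollary V.1.** Assume (C1), (C2) and (L). The unperturbed iterates are bounded and converge to $H$ almost surely on the event $\{\theta_n\in B\text{ infinitely often}\}$. In particular, $P(\theta_n\to H)\ge\limsup_nP(\theta_n\in B)$.

*Proof.* Let $\Omega_0$ be the event that the iterates are bounded and converge to $H$. For large $n$, Theorem III.9 gives $P(\Omega_0\mid\mathcal F_n)\ge1/2$ on $\{\theta_n\in B\}$. By Lévy's zero–one law, these conditional probabilities converge to $\mathbf 1_{\Omega_0}$. This proves the first assertion, and Fatou's lemma gives the second. ∎

This extends [1, Corollary IV.4], which treats two particular families of step sizes under the Poisson equation hypotheses.

### B. Comparison with related literature

*Lock-in estimates.* The bounds in [2], [4], [5] concern martingale noise, and [6] allows set-valued drifts without Markov noise. Unbounded martingale noise is allowed in [4] and [5]. We keep the boundedness assumption of [1].

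*Large deviations.* The closest earlier work on the upper bound is that of Dupuis and Kushner [8]. They allow state-dependent noise, discontinuous dynamics and slowly decreasing steps, and bound $a(n_0)\log P(\text{escape})$ near a stable point of a mean o.d.e. Theorems III.9 and IV.1 do not require a mean o.d.e. to exist, and they supply the matching converses.

Hult, Lindhe, Nyquist and Wu [9] prove a full large deviation principle on finite time intervals. They assume Lipschitz updates, continuous and mutually comparable transition densities, and transitivity. Theorem IV.1 concerns an infinite horizon and assumes none of these, but its lower bound is for the robust problem. Theorem IV.2 lies close to their setting, and its role is to show that robustness loses nothing there.

*Non-ergodic or irregular Markov noise.* The inclusion in Proposition III.11(b) is known to describe the limit of bounded iterates when the kernel is continuous [17], [18]. Discontinuous update functions are treated in [19], under ergodicity and regularity conditions on the kernel. Those are convergence theorems, whereas Theorem III.9 gives an exponential lock-in estimate together with a converse.

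*Concentration bounds.* Recent bounds with Markov noise include [20] for contractive iterations, [21] for a fixed driving chain, and [22] for projected iterations with a quasi-strongly monotone mean field and Lipschitz kernels. They quantify the distance to a single equilibrium, and [21], [22] allow unbounded increments. Our results do neither, so they complement these bounds.

## VI. Conclusion

With locally bounded increments, robust lock-in under iterate-dependent Markov noise is decided by the deterministic condition (L). No ergodicity, continuity or Poisson equation is needed. Under (L), failure is exponentially unlikely on the scale $1/a(n_0)$, and for regular steps the exact robust exponent is $\mathcal V$.

The threshold for $n_0$ comes from compactness and is not explicit. We have also not determined the exponent of a given unperturbed algorithm with a discontinuous kernel, for which $\mathcal V$ is only shown to be a lower bound.

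## Appendix: Two Elementary Inequalities

Let $A\subset\mathbb R^d$ be compact and convex, and let $\Sigma_k=Z_1+\dots+Z_k$.

**Lemma A.1.** Let $Z_k$ be adapted, with $\|Z_k\|\le K$. Suppose that $E[\Sigma_{(i+1)N}-\Sigma_{iN}\mid\mathcal F_{iN}]/N\in A^{\eta/2}$ almost surely for all $i$. Then

$$P\big(\exists k:\operatorname{dist}(\Sigma_k,kA)>\eta k+b\big)\le Ce^{-cb},\qquad b\ge0,$$

where $c,C>0$ depend only on $d,K,N,\eta$ and $A$.

*Proof.* Centre each sum $\Sigma_{(i+1)N}-\Sigma_{iN}$ by its conditional mean, and let $X_i$ be the martingale with these increments. They are bounded by $2NK$. Put $b_1=N(K+\max_{v\in A}\|v\|)$. For $iN\le k<(i+1)N$,

$$\operatorname{dist}(\Sigma_k,kA)\le\|X_i\|+\eta iN/2+b_1.$$

For $b\ge b_1$, the event therefore implies that $\|X_i\|>y_i:=\eta iN/2+b-b_1$ for some $i\ge1$. Azuma's inequality in each coordinate gives

$$P(\|X_i\|>y_i)\le2d\exp\{-y_i^2/(8dN^2K^2i)\}.$$

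Since $y_i^2/i\ge\eta^2N^2i/4+\eta N(b-b_1)$, summing over $i$ proves the claim. Enlarging $C$ covers $b<b_1$. ∎

**Lemma A.2.** Suppose $\operatorname{dist}(\Sigma_k,kA)\le\eta k+b$ for $k\le m$. If $\alpha_1\ge\dots\ge\alpha_m>0$ have sum $t$, then

$$\operatorname{dist}\Big(\sum_{k\le m}\alpha_kZ_k,\ tA\Big)\le\eta t+\alpha_1b.$$

*Proof.* Put $\alpha_{m+1}=0$ and $\beta_k=\alpha_k-\alpha_{k+1}\ge0$. Then $\sum_k\alpha_kZ_k=\sum_k\beta_k\Sigma_k$, $\sum_kk\beta_k=t$ and $\sum_k\beta_k=\alpha_1$. The claim follows from convexity of $A$. ∎
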